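# Relaxed ADMM over Lossy Networks: the Worst-Case Tolerance to Adversarial Losses Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed ADMM (R-ADMM) of Bastianello, Todescato, Carli and Schenato converges almost surely when packets are lost independently with any probability $p<1$. In this work we determine the order of the number of further losses, chosen by an adversary, that this guarantee can absorb. The adversary may *jam* an iteration, before seeing its random losses, and then erase any of its packets. First, for every step size $\alpha\in(0,1)$ and every convex consensus problem with a saddle point, we prove that convergence persists if, for large $k$, at most $c\ln k$ of the first $k$ iterations are jammed. Second, on every connected graph with at least three nodes, we construct a strongly convex, linearly constrained quadratic problem in two variables on which an adaptive adversary makes the primal iterates unbounded while jamming, for large $k$, at most $C\ln k$ of the first $k$ iterations. For $\alpha\le1/2$, which includes the standard ADMM, both $c$ and $C$ are of order $1/(\alpha(1-p))$, up to factors that depend only on the graph.

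## I. Introduction

Many tasks in estimation, control and learning require $N$ networked agents to solve
$$\min_x\ \sum_{i=1}^N f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. The Alternating Direction Method of Multipliers (ADMM) [3] is attractive here because it handles constraints and nonsmooth costs, and converges for every value of its penalty.

Bastianello, Todescato, Carli and Schenato [1] showed that these properties survive unreliable communication. Their robust R-ADMM converges almost surely under i.i.d. packet losses, for every step size $\alpha\in(0,1)$ and penalty $\rho>0$. The later work [2] adds random node activations and local linear rates. Both rely on the theory of randomized coordinate updates of nonexpansive operators [4], [5], and hence on the independence of the losses over time.

Without independence, the known guarantees concern other schemes or need further conditions. Cyclic coordinate updates of a general nonexpansive operator are shown in [6] to converge with vanishing step sizes, and [7] treats cyclic node activations for a related primal-dual method. Deterministic losses are handled in [8], by combining ADMM with gradient steps, and in [9], by dual ascent. On the negative side, it has been known since [10] that a badly chosen update order can destabilize a convergent linear iteration. In networked control, [11] and [12] quantify how much jamming a stable loop can withstand. The latter combines random and malicious losses, as we do. There the answer is a positive fraction of the time.

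In this paper we ask the same question for the R-ADMM and find a much smaller answer. Let $J(k)$ count the jammed iterations among the first $k$. On problems with a saddle point, the convergence theorem of [1] extends to $J(k)\le c\ln k$. On every connected graph with $N\ge3$ it fails for some jammer with $J(k)=O(\ln k)$. The counterexample uses linear constraints, and its jammer observes past deliveries and can act on every link. To the best of our knowledge neither bound was known.

We borrow two classical ideas. The convergence proof uses the self-improvement argument behind Gehring's lemma [13]. The counterexample uses the instability created by switching between two oscillators [14]. That instability needs continual jamming, and the main point of our construction is that a Lagrange multiplier can store its effect for an exponentially long time.

Section II reviews the algorithm. Section III introduces the jamming model and the convergence result. Section IV presents the counterexample, and Section V concludes. The proofs are in the Appendices.

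## II. Background on the Robust R-ADMM

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on the nodes $1,\dots,N$, with $N\ge2$. Node $i$ has neighbors $\mathcal N_i$ and degree $d_i$. Each edge gives two *links*, $(i,j)$ and $(j,i)$.

**Assumption 1.** The costs $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex. There exist $x^*$ and $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. □

This is the usual saddle point assumption of the ADMM.

### B. The Algorithm and Its Properties

In [1, Algorithm 3], node $i$ stores $z_{ji}\in\mathbb R^n$ for $j\in\mathcal N_i$. With $v_i=\sum_{j\in\mathcal N_i}z_{ji}$, it computes
$$x_i=\arg\min_x\Big\{f_i(x)-\langle v_i,x\rangle+\frac{\rho d_i}2\|x\|^2\Big\},\qquad q_{i\to j}=-z_{ji}+2\rho x_i .\tag{2}$$
If node $j$ receives $q_{i\to j}$, it replaces $z_{ij}$ by $(1-\alpha)z_{ij}+\alpha q_{i\to j}$. Otherwise it keeps $z_{ij}$.

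Define $(Tz)_{ij}=q_{i\to j}$ and $S=I-T$, and call $Sz$ the *residual*. Let $E_a$ be the coordinate projection onto link $a$, and let $D(k)$ be the sum of the $E_a$ over the links that deliver at iteration $k$. Starting from a deterministic $z(0)$, the algorithm reads
$$z(k+1)=z(k)-\alpha D(k)\,Sz(k).\tag{3}$$

We recall three facts. First, $g_i=v_i-\rho d_ix_i$ belongs to $\partial f_i(x_i)$. If $\Delta$ denotes the difference between the values at two states, then
$$\sum_j\|\Delta q_{i\to j}\|^2=\sum_j\|\Delta z_{ji}\|^2-4\rho\langle\Delta x_i,\Delta g_i\rangle\le\sum_j\|\Delta z_{ji}\|^2 .\tag{4}$$
Thus $T$ is nonexpansive or, equivalently,
$$2\langle z-z',Sz-Sz'\rangle\ge\|Sz-Sz'\|^2 .\tag{5}$$

Second, the fixed points of $T$ are the vectors $z_{ij}=\rho x^*+\lambda_{ij}$ with $\lambda_{ij}=-\lambda_{ji}$ and $\sum_j\lambda_{ji}\in\partial f_i(x^*)$. They exist under Assumption 1. At any of them all the $x_i$ equal $x^*$, which solves (1).

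Third, let $z^+=z-\beta DSz$, where $\beta\in(0,1]$ and $D$ is a sum of distinct $E_a$. Then $Sz^+=(I-\beta D)Sz-(Tz^+-Tz)$, so
$$\|Sz^+\|\le\|(I-\beta D)Sz\|+\beta\|DSz\|\le2\|Sz\| .\tag{6}$$

## III. Distributed R-ADMM over Jammed Networks

Let $\mathcal F_k$ describe the history up to the beginning of iteration $k$.

**Assumption 2.** At iteration $k$ each packet is lost with probability $p\in[0,1)$, independently of the others and of $\mathcal F_k$. A *jammer* selects an $\mathcal F_k$-measurable variable $\chi(k)\in\{0,1\}$. If $\chi(k)=0$ the iteration is *clean* and no further packet is lost. If $\chi(k)=1$ it is *jammed*, and the jammer may erase any of the remaining packets. □

We write $J(k)=\sum_{l<k}\chi(l)$. The case $J\equiv0$ is the setting of [1, Proposition 3]. The following extension is proved in Appendix A.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $0<\alpha<1$ and $\rho>0$. For any initial condition, almost surely on the event*
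$$\limsup_{k\to\infty}\frac{J(k)}{\ln k}\le\frac{(1-\alpha)^2}{14000\,\alpha(1-p)},\tag{7}$$
*$z(k)$ converges to a fixed point of $T$, and all the $x_i(k)$ converge to the same solution of (1).* □

The constant does not depend on the graph, the costs or $\rho$. We have not optimized it.

**Remark 1.** For $p=0$ a direct argument gives a better constant. Let $\Lambda=2/(2-\alpha)$, $r=Sz$ and $e=z-z^*$, where $z^*$ is a fixed point. In any iteration, the Cauchy–Schwarz inequality and (6) give
$$\|r^+\|^2\le\Lambda\|r\|^2,\qquad\|e^+\|^2\le\|e\|^2+\tfrac{\alpha}{2-\alpha}\|Tz-z^*\|^2\le\Lambda\|e\|^2 .$$
In a clean iteration $\|r\|$ does not increase and $\|e\|^2$ drops by at least $\alpha(1-\alpha)\|r\|^2$. Hence
$$\alpha(1-\alpha)\,(k-J(k))\,\|r(k)\|^2\le\Lambda^{J(k)}\|e(0)\|^2 .$$
If $\limsup J(k)/\log_\Lambda k<1$, the residual decays polynomially and the last step of Appendix A yields convergence. For the standard ADMM, $\Lambda=4/3$. □

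## IV. A Divergent Instance

### A. The Costs

Let $t_i=(\cos i\theta,\sin i\theta)$ and $t_i^\perp=(-\sin i\theta,\cos i\theta)$. The parameters $0<\theta<\pi/(2N)$ and $0<\mu<1$ depend only on the graph, and are fixed in Appendix B. Writing $\iota$ for the indicator function of a constraint, we set
$$f_1(x)=\frac{\rho\mu}2\|x\|^2+\iota\{|\langle t_1^\perp,x\rangle|\le1\},\qquad f_i(x)=\frac{\rho\mu}2\|x\|^2+\iota\{\langle t_i^\perp,x\rangle=0\}\quad(i\ge2).\tag{8}$$
Node 1 is confined to a strip and every other node to a line. Assumption 1 holds with $x^*=0$ and $g_i^*=0$.

**Proposition 2.** *Let $\mathcal G$ be connected with $N\ge3$, and let $\rho>0$. There exist a constant $C_{\mathcal G}$, depending only on $\mathcal G$, and costs of the form (8) plus linear terms that sum to zero, with the following property. For every $\alpha\in(0,1)$ and $p\in[0,1)$ there is a jammer, whose erasures depend only on past deliveries, such that the algorithm started at $z(0)=0$ satisfies, almost surely,*
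$$\limsup_{k\to\infty}\frac{J(k)}{\ln k}\le\frac{C_{\mathcal G}}{\alpha(1-\alpha)(1-p)}\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\max_i\|x_i(k)\|}{k}=\infty .$$
□

The proof is in Appendices B and C. For $\alpha\le1/2$, the two Propositions locate the largest safe jamming budget at
$$\Theta\!\left(\frac{\ln k}{\alpha(1-p)}\right),$$
with constants depending only on the graph.

### B. The Jamming Strategy

Suppose that the multiplier of the strip constraint has size $R$. The strip has bounded width, so once the other transients have died out the algorithm corrects this multiplier by only a bounded amount per iteration. Meanwhile the residual stays bounded away from zero. The jammer can therefore rest for a time polynomial in $R$, and then enlarge the residual from order one to $R^2$ in $O(\ln R)$ iterations. Algorithm 1 repeats this cycle.

> **Algorithm 1: Jamming strategy.** For $R=R_0,\ R_0^2,\ R_0^4,\dots$
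>
> 1. *Amplify.* Jam until the residual has size $R$.
> 2. *Store.* Jam so that the multiplier has size at least proportional to $R$.
> 3. *Calm.* Jam so that the transient falls below $\sqrt R$ and the multiplier stays large.
> 4. *Rest.* Stop jamming for $\lceil\sqrt R\,\rceil$ iterations, unless the state strays too far.

**Remark 2.** For $p=0$, Proposition 2 gives a fixed loss pattern with only $O(\ln k)$ lost packets in the first $k$ iterations. For any $p$, the jammer changes the empirical frequency of each finite loss pattern by $O(\ln k/k)$, which is far below the random fluctuations when $p>0$. Hence the independence assumed in [1] cannot be replaced by the requirement that these frequencies have their i.i.d. limits. □

**Remark 3.** Three nodes are necessary. If $N=2$, then (4) shows that $\max\{\|z_{12}-z_{12}^*\|,\|z_{21}-z_{21}^*\|\}$ never increases, whatever the losses. □

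**Remark 4.** The unconstrained quadratic costs simulated in [1] cannot exhibit this behavior. For them $S$ is affine, so the distance to the fixed points is at most a constant times $\|Sz\|$. Apply Lemma 1 below with the nearest fixed point as reference. The expected squared distance contracts by a fixed factor in clean iterations and grows by a bounded factor in jammed ones. Such a problem therefore tolerates a positive, problem-dependent fraction of jammed iterations. □

## V. Conclusions and Future Directions

We have shown that the convergence guarantee of the robust R-ADMM extends to a logarithmic number of jammed iterations. On connected graphs with at least three nodes this order cannot be improved, even for strongly convex quadratic problems with linear constraints. A smaller constant step size only changes the factor in front of the logarithm.

The exact value of that factor remains open. We have also not determined the threshold for smooth convex costs, for a jammer confined to one link, or, when $p>0$, for a jammer that must fix its erasures in advance.

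## Appendix A: Proof of Proposition 1

Set $h=\alpha(1-p)$, $\delta=1-\alpha$ and $r_k=\|Sz(k)\|$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$. By (6), the states reachable in finitely many iterations are bounded, so all finite sums below are integrable.

### 1) Comparison with a lossless iteration

**Lemma 1.** *Let $\bar z$ be $\mathcal F_k$-measurable, and put $e=z(k)-\bar z$ and $e^+=z(k+1)-(\bar z-hS\bar z)$. Then*
$$\mathbb E_k\|e^+\|^2+\frac{h\delta}2r_k^2\le(1+23h\chi(k))\|e\|^2+\frac{9h}\delta\|S\bar z\|^2 .\tag{9}$$

*Proof.* Write $r=Sz(k)$ and $\bar r=S\bar z$. In a clean iteration, (5) gives
$$\mathbb E_k\|e^+\|^2=\|e-h(r-\bar r)\|^2+h(\alpha-h)\|r\|^2\le\|e\|^2-h(1-h)\|r-\bar r\|^2+h(\alpha-h)\|r\|^2 .$$
Since $\|r-\bar r\|^2\ge(1-\delta/2)\|r\|^2-(2/\delta)\|\bar r\|^2$, this implies (9).

In a jammed iteration put $v=e+h\bar r$. Each link delivers with conditional probability at most $1-p$. Therefore
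$$\mathbb E_k\|e^+\|^2\le\|v\|^2+2h\|v\|\|r\|+h\|r\|^2\le(1+h)\|v\|^2+2h\|r\|^2 .$$
Now $\|v\|^2\le(1+h)(\|e\|^2+h\|\bar r\|^2)$. Also $\|r\|^2\le2\|\bar r\|^2+8\|e\|^2$, because $S$ is 2-Lipschitz. Using $h\le1$ we obtain
$$\mathbb E_k\|e^+\|^2+\tfrac h2\|r\|^2\le(1+23h)\|e\|^2+9h\|\bar r\|^2 .\qquad\blacksquare$$

Define the weights $\omega_k=(1+23h)^{-J(k+1)}$. They are nonincreasing and $\mathcal F_k$-measurable, and $\omega_k(1+23h\chi(k))=\omega_{k-1}$. After multiplication by $\omega_k$, inequality (9) telescopes in expectation. Taking $\bar z$ to be a fixed point gives
$$\Sigma:=\mathbb E\sum_{k\ge0}\omega_kr_k^2<\infty .\tag{10}$$

Next let $\sigma\le\tau$ be bounded stopping times. Use the reference trajectory $\bar z(\sigma)=z(\sigma)$, $\bar z(k+1)=\bar z(k)-hS\bar z(k)$. Since $I-hS$ is nonexpansive, the lengths of its steps do not increase, so $\|S\bar z(k)\|\le r_\sigma$. Summing the weighted inequality over $\sigma\le k<\tau$ gives
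$$\mathbb E\sum_{\sigma\le k<\tau}\omega_kr_k^2\le\frac{18}{\delta^2}\,\mathbb E\sum_{\sigma\le k<\tau}\omega_kr_\sigma^2 .\tag{11}$$

### 2) A small residual stays small

Let $m_k=\min_{l\le k}r_l$ and $\varepsilon=\delta^2/72$.

**Lemma 2.** *For every $\lambda_0>0$,*
$$\mathbb E\sum_{k:\,m_k\le\lambda_0}\omega_kr_k^{2+\varepsilon}\le2\lambda_0^\varepsilon\,\Sigma .$$

*Proof.* Fix a horizon $K$, let $\mathcal I=\{k<K:m_k\le\lambda_0\}$, and take $\lambda\ge\lambda_0$. The set $\{k\in\mathcal I:r_k>\lambda\}$ is a union of maximal intervals $[\sigma,\tau)$ whose endpoints are stopping times. At the first element of $\mathcal I$ the residual is at most $\lambda_0$. Hence each such interval has $r_{\sigma-1}\le\lambda$, and $r_\sigma\le2\lambda$ by (6). Summing (11) over the intervals,
$$\mathbb E\sum_{k\in\mathcal I}\omega_kr_k^2\,\mathbf 1\{r_k>\lambda\}\le\frac{\lambda^2}\varepsilon\,\mathbb E\sum_{k\in\mathcal I}\omega_k\mathbf 1\{r_k>\lambda\}.$$
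Multiply by $\varepsilon\lambda^{\varepsilon-1}$ and integrate over $\lambda\ge\lambda_0$. This gives
$$\mathbb E\sum_{k\in\mathcal I}\omega_kr_k^2(r_k^\varepsilon-\lambda_0^\varepsilon)\le\frac1{2+\varepsilon}\,\mathbb E\sum_{k\in\mathcal I}\omega_kr_k^{2+\varepsilon}.$$
Rearrange and let $K\to\infty$. ∎

Apply Lemma 2 with $\lambda_0=2^{-j}$, multiply by $2^{j\varepsilon/2}$ and sum over $j\ge0$. The resulting series has finite expectation. So there is an almost surely finite $\Xi$ such that
$$\omega_kr_k^{2+\varepsilon}\le\Xi\,m_k^{\varepsilon/2}\qquad\text{whenever }m_k\le1 .\tag{12}$$

On the event (7) we have $\limsup 23hJ(k+1)/\ln k<\varepsilon/8$, because $23\cdot8\cdot72<14000$. Thus $\omega_k\ge k^{-\varepsilon/8}$ for large $k$. By (10), $k\omega_km_k^2\le\sum_{l\le k}\omega_lr_l^2$ is almost surely bounded, so $m_k^2=O(k^{-3/4})$. Then (12) gives
$$r_k^{2+\varepsilon}=O\big(k^{\varepsilon/8-3\varepsilon/16}\big)=O\big(k^{-\varepsilon/16}\big).$$

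### 3) Convergence

On the event considered, $r_k$ decays polynomially, while the time of the $j$-th jammed iteration grows at least exponentially in $j$. Hence $\sum_k\chi(k)r_k<\infty$.

Fix a fixed point $z^*$ and let $V_k=\|z(k)-z^*\|^2$. Use (9) in clean iterations and $V_{k+1}\le(\sqrt{V_k}+r_k)^2$ in jammed ones. We get
$$\mathbb E_kV_{k+1}\le(1+a_k)V_k+b_k,\qquad a_k=\chi(k)r_k,\quad b_k=\chi(k)(r_k+r_k^2).$$
The Robbins–Siegmund theorem [15] states that, for nonnegative adapted sequences satisfying such an inequality, $V_k$ has a finite limit almost surely on $\{\sum_k(a_k+b_k)<\infty\}$.

Apply it to a countable dense set of fixed points. Almost surely on our event, $\|z(k)-z^*\|$ then converges for every fixed point $z^*$. The bounded sequence $z(k)$ has a cluster point, which is a fixed point because $r_k\to0$. The whole sequence therefore converges to it. Finally, $x_i$ is a continuous function of $z$. ∎

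## Appendix B: The Linear Part of the Example

Dividing the costs and $z$ by $\rho$ reduces to the case $\rho=1$, which we assume from now on. For the costs (8), equation (2) gives
$$x_i=\frac{t_it_i^\top v_i}{d_i+\mu}+\mathbf 1\{i=1\}\operatorname{sat}(\eta(z))\,t_1^\perp,\qquad\eta(z)=\frac{\langle t_1^\perp,v_1\rangle}{d_1+\mu},$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Therefore
$$Sz=Az+\operatorname{sat}(\eta(z))\,b,\qquad(Az)_{ij}=z_{ij}+z_{ji}-\frac{2t_it_i^\top v_i}{d_i+\mu}.\tag{13}$$
Here $b_{1j}=-2t_1^\perp$ for $j\in\mathcal N_1$, and the other blocks of $b$ vanish.

The matrix $A$ is the operator $S$ of the problem in which node 1 is also confined to a line. By (5), $2\langle z,Az\rangle\ge\|Az\|^2$. A linear nonexpansive map and its transpose have the same fixed points, so $\mathcal K:=\ker A=\ker A^\top$.

### 1) The multiplier

Two distinct lines meet only at the origin. Hence $\mathcal K$ consists of the vectors with $z_{ij}=-z_{ji}$ and $v_i\in\mathbb Rt_i^\perp$ for all $i$. On $\mathcal K$ we have $\langle b,z\rangle=2(d_1+\mu)\eta(z)$.

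This functional is not zero on $\mathcal K$. Indeed, $t_1^\perp$ is a linear combination of $t_2^\perp$ and $t_3^\perp$, and on a connected graph every family $(v_i)$ with zero sum arises from an antisymmetric $z$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and set
$$u=\frac{\Pi b}{\|\Pi b\|},\qquad y(z)=\langle u,z\rangle,\qquad w(z)=z-\Pi z .$$
The quantities $y$ and $w$ are the multiplier and the transient of Algorithm 1. With $\kappa=\|\Pi b\|/(2(d_1+\mu))$, and using $A^\top u=0$,
$$\eta(z)=\kappa y(z)+\eta(w(z)),\qquad\|Sz\|\ge|\langle u,Sz\rangle|=\|\Pi b\|\quad\text{if }|\eta(z)|\ge1 .\tag{14}$$

### 2) Instability under switching

A *weight matrix* is a diagonal matrix $\Gamma$ that multiplies both links of each edge $e$ by a number $\gamma_e>0$.

**Lemma 3.** *The parameters $\theta,\mu$ can be chosen so that, for some weight matrices $\Gamma_1,\Gamma_2$, the matrix $e^{-\Gamma_2A}e^{-\Gamma_1A}$ has an eigenvalue of modulus greater than one.*

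*Proof.* By continuity in $\mu$, it suffices to treat $\mu=0$ and small $\theta>0$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Then $A=A_0+\theta A_1+O(\theta^2)$, where
$$(A_1z)_{ij}=-\frac{2i}{d_i}(e_1e_2^\top+e_2e_1^\top)v_i .$$
The kernel of $A_0$ consists of the vectors
$$z_{ij}=(\xi+\phi_{ij})e_1+\lambda_{ij}e_2,$$
where $\xi\in\mathbb R$, the scalar families $\phi$ and $\lambda$ are antisymmetric, and $\sum_j\phi_{ji}=0$ for all $i$.

Fix a weight matrix $\Gamma$. As for $A$, we have $2\langle z,A_0z\rangle\ge\|A_0z\|^2$ and $\ker A_0=\ker A_0^\top$. Thus the nonzero eigenvalues of $\Gamma A_0$ have positive real part. The eigenvalue zero is semisimple, and its spectral projection $P$ is orthogonal for the inner product $\langle\cdot,\Gamma^{-1}\cdot\rangle$.

The spectral projection $P_\theta$ of $\Gamma A$ for the eigenvalues near zero is analytic in $\theta$ [16, Ch. II]. Differentiating $P_\theta\Gamma AP_\theta$ at zero gives $\Gamma AP_\theta=\theta P\Gamma A_1P+O(\theta^2)$. The real parts of the remaining eigenvalues stay positive and bounded away from zero. So, for fixed $\tau>0$,
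$$\lim_{\theta\downarrow0}e^{-(\tau/\theta)\Gamma A}=e^{-\tau P\Gamma A_1P}P .\tag{15}$$

On $\ker A_0$ the limit is the flow defined by $\langle z',\Gamma^{-1}\dot z\rangle=-\langle z',A_1z\rangle$ for all $z'\in\ker A_0$. To compute it, put $g_i=\sum_j\lambda_{ji}$ and
$$\zeta=\sum_ii\,g_i=\sum_{\{i,j\}\in\mathcal E}(j-i)\lambda_{ij}.$$
Since $v_i=d_i\xi e_1+g_ie_2$ and $\sum_jz'_{ij}=d_i\xi'e_1-g_i'e_2$, the defining equation becomes
$$\sum_{e\in\mathcal E}\gamma_e^{-1}\big(\xi'\dot\xi+\phi_e'\dot\phi_e+\lambda_e'\dot\lambda_e\big)=\xi'\zeta-\zeta'\xi .$$
Hence $\dot\lambda_{ij}=-\gamma_{\{i,j\}}(j-i)\xi$, and $(\xi,\zeta)$ is a harmonic oscillator:
$$m_\Gamma\dot\xi=\zeta,\qquad\dot\zeta=-s_\Gamma\xi,\qquad m_\Gamma=\sum_e\gamma_e^{-1},\quad s_\Gamma=\sum_{e=\{i,j\}}\gamma_e(j-i)^2 .$$
A quarter period maps $(\xi,\zeta)$ to $(\zeta/Z,-Z\xi)$, where $Z=\sqrt{m_\Gamma s_\Gamma}$.

The graph has at least two edges, so $Z\to\infty$ when one weight tends to infinity and the others are fixed. Choose two weight matrices with $Z_1>Z_2$. A quarter period of the first, followed by a quarter period of the second, multiplies $\xi$ by $-Z_1/Z_2$. This number is therefore an eigenvalue of the product of the two limits (15). Continuity of eigenvalues gives the claim for small $\theta$, once the factors $\tau/\theta$ are absorbed into the weights. ∎

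We fix such $\theta$ and $\mu$.

### 3) Irreducibility

**Lemma 4.** *A nonzero subspace $\mathcal U$ that is invariant under $A$ and under every $E_a$ is the whole space.*

*Proof.* We have $\mathcal U=\bigoplus U_{ij}$ with $U_{ij}\subseteq\mathbb R^2$. Put $Q_i=2t_it_i^\top/(d_i+\mu)-I$. The map $I-A$ sends a vector $v$ on link $(j,i)$ to $Q_iv$ on link $(i,j)$, and to a positive multiple of $\langle t_i,v\rangle t_i$ on each other link leaving $i$.

Since $0<\mu<1$, the matrix $Q_i$ is invertible, and its only eigendirections are $t_i$ and $t_i^\perp$. Invariance then gives $U_{ij}=Q_iU_{ji}$ and $U_{ji}=Q_jU_{ij}$. If one of these spaces contains an eigenvector of $Q_i$, both equal $\mathbb R^2$. Otherwise both would be the line of that eigenvector, which would also be an eigendirection of $Q_j$. This is impossible because $0<|i-j|\theta<\pi/2$.

Now let $U_{ji}\ne\{0\}$, and let $l\ne j$ be a neighbor of $i$. By the above, $U_{ji}\ne\mathbb Rt_i^\perp$. Hence $t_i\in U_{il}$, and so $U_{il}=U_{li}=\mathbb R^2$. Thus every edge adjacent to an edge with nonzero spaces has full spaces. The claim follows because the graph is connected and has at least two edges. ∎

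### 4) Steering with single links

For $\beta\in[1/2,1]$ define $M_a=I-\beta E_aA$ and $B_a=I-\beta AE_a$.

**Lemma 5.** *There are $L$ and $c>0$, depending only on $\mathcal G$, such that for every $\beta\in[1/2,1]$:*

*(a) for every $r$, some product $B$ of at most $L$ matrices $B_a$ satisfies $\|Br\|\ge3\|r\|$;*

*(b) for every $z$, some product $M$ of at most $L$ matrices $M_a$ satisfies $|y(Mz)-y(z)|\ge c\|w(z)\|$.*

*Proof.* (a) Fix $\beta$. Let $\mathcal B$ be the subspace of vectors whose orbit under all products of the $B_a$ is bounded. It is invariant under each $AE_a$. The space $\mathcal U=\sum_aE_a\mathcal B$ therefore satisfies $A\mathcal U\subseteq\mathcal B\subseteq\mathcal U$. Suppose $\mathcal B\ne\{0\}$. Then $\mathcal U$ is the whole space by Lemma 4, so $\mathcal B$ contains the range of $A$.

For large $m$, the matrix $I-A\Gamma/m$ is a convex combination of $I$ and the $B_a$. Hence every power of $G=e^{-A\Gamma_2}e^{-A\Gamma_1}$ lies in the closed convex hull of the products of the $B_a$, including the empty product. These powers are thus bounded on the range of $A$.

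Let $z$ be a possibly complex eigenvector given by Lemma 3. Then $Az\ne0$, since the eigenvalue is not one. From $Ae^{-\Gamma A}=e^{-A\Gamma}A$ we see that $Az$ is an eigenvector of $G$ with the same eigenvalue, a contradiction.

So every pair $(r,\beta)$ with $\|r\|=1$ admits a product with $\|Br\|>3$. The same product works for nearby pairs, and compactness bounds the length.

(b) Fix $\beta$. Let $\mathcal B'$ be the subspace of those $z$ with $y(Mz)=0$ for all products $M$, including the empty one. It is invariant under each $E_aA$. The space $\mathcal U=\sum_aE_aA\mathcal B'$ is contained in $\mathcal B'$, and $A\mathcal U\subseteq A\mathcal B'\subseteq\mathcal U$. Since $u\notin\mathcal B'$, Lemma 4 gives $\mathcal U=\{0\}$. That is, $\mathcal B'\subseteq\mathcal K$.

Hence every unit vector $w\perp\mathcal K$ admits a product with $y(Mw)\ne0$. Compactness in $(w,\beta)$ makes the length and the lower bound uniform. Finally, each $M_a$ fixes $\mathcal K$ pointwise, so $y(Mz)-y(z)=y(Mw(z))$. ∎

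## Appendix C: Proof of Proposition 2

We work with the costs (8) and a nonzero initial state, and translate at the end. The constants $C,c_1,K,H$ depend only on $\mathcal G$, and $C$ may change from line to line. The meaning of "$R$ large" may depend also on $\alpha$ and $p$.

### 1) Moves

Let $\ell$ be the least integer such that $\beta:=1-(1-\alpha)^\ell\ge1/2$. Then
$$\ell\le2/\alpha,\qquad1-\beta\ge(1-\alpha)/2 .\tag{16}$$
A *move* on link $a=(i,j)$ consists in erasing the packets of all other links until $\ell$ packets have been delivered on $a$. Since $q_{i\to j}$ does not depend on $z_{ij}$, the effect of a move is deterministic:
$$z^+=z-\beta E_aSz .$$
Its duration is a sum of $\ell$ geometric variables of mean $1/(1-p)$, independent of each other and of the past. Write $s$ and $s^+$ for the values of $\operatorname{sat}(\eta)$ before and after the move. By (13),
$$z^+=M_az-\beta sE_ab,\qquad Sz^+=B_aSz+(s^+-s)b .\tag{17}$$

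### 2) Estimates for random updates

Consider updates $z_{m+1}=z_m-\gamma D_mSz_m$ from a given $z_0$. Here $0<\gamma<1$, and $D_m$ is a random sum of distinct $E_a$, independent of the past and with mean $\pi I$, where $\pi>0$. For every vector $e$,
$$\mathbb E\|(I-\gamma D_mA)e\|^2=\|e\|^2-2\pi\gamma\langle e,Ae\rangle+\pi\gamma^2\|Ae\|^2\le\|e\|^2-\pi\gamma(1-\gamma)\|Ae\|^2 .$$
The nonlinear term in (13) has norm at most $\|b\|$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Minkowski's inequality and induction give
$$\|z_m-\Pi z_0\|_{L^2}\le\|w(z_0)\|+m\|b\|,\tag{18}$$
$$\|w(z_m)\|_{L^2}\le e^{-\nu m}\|w(z_0)\|+\|b\|/\nu .\tag{19}$$
Here $\nu=\pi\gamma(1-\gamma)\sigma_A^2/2$, and $\sigma_A$ is the least nonzero singular value of $A$. The same induction gives (18) for the process frozen at a stopping time. Since $A^\top u=0$, we also have
$$|\mathbb E\,y(z_m)-y(z_0)|\le m\|b\| .\tag{20}$$

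### 3) One episode

Call a state *$R$-ready* if $|\eta(z)|\ge H$ and $\|Sz\|\le R$, with $H$ fixed below. For $R$ large, we show that the four steps of Algorithm 1 lead from an $R$-ready state to an $R^2$-ready state.

*Amplify.* Apply the sequence of at most $L$ moves that Lemma 5(a) provides for $r=Sz$. By (17), the new residual differs from $Br$ by at most a constant $K$, which we take larger than $\|b\|$. It equals $Br$ if $\operatorname{sat}(\eta)$ does not change. So its norm at least doubles if $\|r\|\ge K$, or if $\operatorname{sat}(\eta)$ does not change.

Initially $\|r\|\ge\|\Pi b\|$ by (14), so at most $n_0=\lceil\log_2(K/\|\Pi b\|)\rceil$ doublings are needed to reach $K$. By (6), a sequence that starts with $\|r\|<K$ keeps $z$ within $2^LK$ of its starting point. We choose
$$H=1+n_02^LK\|\eta\|,$$
where $\|\eta\|$ is the norm of the linear functional $\eta$. Then $\operatorname{sat}(\eta)$ is constant during these first sequences. Repeating the construction, after at most $C\ln R$ moves we have
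$$R\le\|Sz\|\le2^LR .\tag{21}$$

*Store.* By (13) and (21), $R/C\le\|w(z)\|\le CR$. Consider the sequence of moves given by Lemma 5(b). By (17), its effect differs from $z\mapsto Mz$ by a bounded amount, so it changes $y$ by at least $2c_1R$ for some $c_1>0$. We execute it if $|y(z)|<c_1R$, and skip it otherwise. In both cases we reach a state $z_0$ with
$$|y(z_0)|\ge c_1R,\qquad\|w(z_0)\|\le CR .$$

*Calm.* Consider $m=\lceil\nu^{-1}\ln R\rceil$ moves on independent, uniformly chosen links. This is the case $\gamma=\beta$, $\pi=1/(2|\mathcal E|)$ of the estimates above, so $m\le C\ln R/(1-\beta)$.

Let $X=\operatorname{sign}(y(z_0))\,(y(z_m)-y(z_0))$. For $R$ large, (20) gives $\mathbb EX\ge-c_1R/4$, and (18) gives $\mathbb EX^2\le CR^2$. By Cantelli's inequality, $\mathbb P[X>-c_1R/2]$ is bounded below by a positive constant. By (19) and Markov's inequality, $\mathbb P[\|w(z_m)\|>\sqrt R\,]\to0$ as $R\to\infty$. So for $R$ large some sequence of $m$ moves ends at a state with
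$$|y(z)|\ge c_1R/2,\qquad\|w(z)\|\le\sqrt R .$$
The jammer executes that sequence.

*Rest.* Let $\bar z$ be the projection of this state onto $\mathcal K$. The jammer stays idle until $\lceil\sqrt R\,\rceil$ iterations have passed or $\|z-\bar z\|>R^{3/4}$, whichever happens first. Apply (18) with $\gamma=\alpha$ and $\pi=1-p$. Conditionally on the past, the rest is cut short with probability at most $CR^{-1/2}$.

In either case the final state has $\|z-\bar z\|\le3R^{3/4}+\|b\|$, since $\|A\|\le2$. By (13) and (14), for $R$ large,
$$|\eta(z)|\ge\kappa c_1R/2-CR^{3/4}\ge H,\qquad\|Sz\|\le CR^{3/4}\le R^2 .$$
The state is $R^2$-ready, and the episode has used at most $C\ln R/(1-\beta)$ moves.

### 4) The jamming budget

The state $z^0=(H/\kappa)u$ is $R_0$-ready for every large $R_0$, and it does not depend on $\alpha$ or $p$. Start there and run the episodes with $R_j=R_0^{2^j}$.

Since $\sum_jR_j^{-1/2}<\infty$, almost surely only finitely many rests are cut short. So for large $j$, every iteration $k$ of episode $j$ satisfies $k\ge R_{j-1}^{1/2}=R_j^{1/4}$.

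Episodes $0,\dots,j$ contain at most $2C\ln R_j/(1-\beta)$ moves. The strong law of large numbers for their durations, together with (16), gives
$$\limsup_{k\to\infty}\frac{J(k)}{\ln k}\le\frac{8C\ell}{(1-\beta)(1-p)}\le\frac{32C}{\alpha(1-\alpha)(1-p)}\qquad\text{almost surely}.$$

### 5) Growth of the primal iterates

In episode $j$, (21) is reached at a time $k_j$ that is almost surely $O(R_j^{1/4})$. Hence $\|Sz(k_j)\|/k_j\to\infty$.

Let $X_k=\max_{i,\,l\le k}\|x_i(l)\|$. For an edge $\{i,j\}$ put $\psi=z_{ij}+z_{ji}$. One iteration either leaves $\psi$ unchanged or replaces it by one of
$$(1-\alpha)\psi+2\alpha x_i,\qquad(1-\alpha)\psi+2\alpha x_j,\qquad(1-2\alpha)\psi+2\alpha(x_i+x_j).$$
By induction, $\|\psi(k)\|\le\max\{\|\psi(0)\|,\,2X_k/(1-\alpha)\}$. Since $(Sz)_{ij}=\psi-2x_i$, it follows that $\|Sz(k)\|=O(1+X_k)$. Therefore $\max_i\|x_i(k)\|/k$ is almost surely unbounded.

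### 6) The initial condition

The vector $z^0\in\mathcal K$ is antisymmetric, so the vectors $v_i^0=\sum_jz^0_{ji}$ sum to zero. Replace $f_i$ by $f_i-\langle v_i^0,\cdot\rangle$ and $z$ by $z-z^0$. By (2), the primal iterates and the residuals are unchanged. Assumption 1 still holds, and the initial state is now zero. ∎

## References

[1] N. Bastianello, M. Todescato, R. Carli and L. Schenato, "Distributed optimization over lossy networks via relaxed Peaceman-Rachford splitting: a robust ADMM approach," arXiv:1809.09887, 2018.

[2] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

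[4] P. Bianchi, W. Hachem and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[6] Y. T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: analysis and applications," arXiv:1611.02456, 2016.

[7] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," arXiv:1702.00841, 2017.

[8] G. Carnevale, N. Bastianello, G. Notarstefano and R. Carli, "ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142, 2023.

[9] C. H. J. Pang, "A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications," arXiv:1809.09516, 2018.

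[10] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[11] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[12] A. Cetinkaya, H. Ishii and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[13] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Math.*, vol. 130, 1973.

[14] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
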